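\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title[Cluster sets of Backtracking gradient descent]{The cluster sets of Backtracking gradient descent for $C^2$ functions, with applications to non-convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong and Nguyen proved that Backtracking gradient descent either converges or tends to infinity when a $C^1$ cost function has at most countably many critical points, and asked about arbitrary cost functions. We determine all possible sets of cluster points when the cost function is at least $C^2$.

{\bf Theorem.} Let $m\geq 2$ and $2\leq r\leq\infty$, and fix the hyper-parameters. A non-empty closed set $K\subset\R^m$ is the cluster set of a Backtracking gradient descent sequence for some $C^r$ function if and only if one of the following holds. (1) $K$ is compact and connected, and is the boundary of a connected open set. (2) $K$ is unbounded, $K\cup\{\infty\}$ is connected, and for every $R$ the set $K$ lies in the closure of the union of those components of $\R^m\setminus K$ which are not contained in the ball $B(0,R)$.

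Non-convergence need not depend on the initial point. We construct a coercive $C^\infty$ function whose critical points form a segment of global minima, and on which every sequence that does not land on the segment in finitely many steps accumulates on all of it. This also holds for the inexact, momentum and Nesterov versions of Truong and Nguyen. Below $C^2$ the answer changes. For each $0<\gamma\leq 1$ we give a compact set in the plane which is a cluster set for a $C^{1,\gamma}$ function, but for no larger H\"older exponent and for no $C^2$ function.
\end{abstract}

\maketitle

\section{Introduction}

Consider a cost function $f:\R^m\to\R$ of class $C^1$, where $m\geq 2$ throughout. Gradient descent (GD) starts from a point $z_0$ and puts
\[
z_{n+1}=z_n-\sigma_n\nabla f(z_n).
\]
In Backtracking GD, which goes back to Armijo \cite{armijo}, one fixes hyper-parameters $\delta_0>0$ and $0<\alpha,\beta<1$. The learning rate $\sigma_n$ is the first of the numbers $\sigma=\delta_0,\beta\delta_0,\beta^2\delta_0,\ldots$ which satisfies
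\begin{equation}
f(z_n-\sigma\nabla f(z_n))\leq f(z_n)-\alpha\sigma\|\nabla f(z_n)\|^2.
\label{EqArmijo}
\end{equation}
The long-term behaviour of the method is recorded by its {\bf cluster set}, the set of limits in $\R^m$ of subsequences of $\{z_n\}$.

Truong and Nguyen \cite[Theorem 2.1]{TN} obtained strong conclusions about this set from the topology of the critical set alone. If $f$ has at most countably many critical points, then $\{z_n\}$ converges or tends to infinity. If all components of the critical set are compact, then $\{z_n\}$ either tends to infinity or is bounded with a connected cluster set. Their Question 1 asks whether the theorem extends to all $C^1$ functions. They also report that the discrete method converges in experiments on the Mexican hat of \cite{AMA}, although the gradient flow has a non-convergent trajectory there. Their suggested explanation is that the iterates leave that one curve at once \cite[Example 2.12]{TN}.

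This raises three questions. Does a cluster set have any structure besides connectedness? How far can the assumption on the critical set be relaxed? Can non-convergence be removed by choosing the initial point, the hyper-parameters or the search directions well?

We answer the first question completely for $C^r$ functions with $2\leq r\leq\infty$. There is one further restriction, and it is the same for all these $r$. For $C^1$ functions in the plane we show that no topological answer exists. For the second question, the right assumption is total disconnectedness. The answer to the third is negative, even when every critical point is a global minimum.

Section 2 contains the statements, some examples and a discussion of earlier work. The proofs are in Section 3, and Section 4 lists some questions which remain open.

\section{Statement of the results and comparison to previous work}

\subsection{Main results}

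We call $\{z_n\}$ a {\bf descent sequence} for $f$ if all its cluster points are critical points of $f$, and there are constants $A,\mu,\alpha>0$ such that for all $n$
\begin{align}
\|z_{n+1}-z_n\|&\leq A\|\nabla f(z_n)\|,\label{D1}\\
\langle\nabla f(z_n),z_n-z_{n+1}\rangle&\geq\mu\|\nabla f(z_n)\|\,\|z_{n+1}-z_n\|,\label{D2}\\
f(z_n)-f(z_{n+1})&\geq\alpha\langle\nabla f(z_n),z_n-z_{n+1}\rangle.\label{D3}
\end{align}
Backtracking GD produces descent sequences, with $A=\delta_0$ and $\mu=1$. So does the Inexact Backtracking GD of \cite{TN}, with other constants, however its directions are chosen. This includes the backtracking versions of the momentum method and of Nesterov's method defined there. For the criticality of the cluster points, see \cite[Proposition 1.2.1]{bertsekas}.

Write $S^m=\R^m\cup\{\infty\}$. For a closed set $K\subset\R^m$, let $\widehat K$ be its closure in $S^m$. A {\bf continuum} is a non-empty compact connected set.

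\begin{theorem}
Fix $\delta_0,\alpha,\beta$, and let $K\subset\R^m$ be non-empty and closed. The following are equivalent.

a) $K$ is the cluster set of a descent sequence for some $C^2$ function.

b) $K$ is the cluster set of a Backtracking GD sequence for some $C^\infty$ function.

c) One of the following two conditions holds.
\begin{itemize}
\item[1)] $K$ is a continuum, and $K=\partial U$ for a connected open set $U\subset\R^m$.
\item[2)] $K$ is unbounded, $\widehat K$ is connected, and for every $R>0$ the set $K$ lies in the closure of the union of those components of $\R^m\setminus K$ which are not contained in $B(0,R)$.
\end{itemize}
\label{ThmClassification}
\end{theorem}

\begin{example}
Every nowhere dense continuum with connected complement satisfies condition 1). So does every Jordan curve in the plane, including those of positive area. The letter $\theta$ and the Sierpi\'nski carpet are not cluster sets for any $C^2$ function on $\R^2$. By condition 2), the set $E\times\R$ is a cluster set for every non-empty closed nowhere dense $E\subset\R$, while the infinite square grid is not a cluster set for any $C^2$ function.
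\end{example}

The next result shows that large cluster sets can be typical, on functions all of whose local minima are global.

\begin{theorem}
Let $K\subsetneq\R^m$ be non-empty and closed, with $\widehat K$ connected. There is a $C^\infty$ function $f:\R^m\to[0,\infty)$ with $f^{-1}(0)=K$, coercive if $K$ is compact, which has the following properties.

1) Every critical point outside $K$ is non-degenerate, and its Hessian has a negative eigenvalue. If $K$ is compact and $S^m\setminus K$ is diffeomorphic to $\R^m$, there is no critical point outside $K$.

2) Every descent sequence for $f$ either lands on $K$ after finitely many steps, or converges to a critical point outside $K$, or has cluster set $\partial U$ for some component $U$ of $\R^m\setminus K$. If $A\leq1$ and $z_0\notin K$, the first case does not occur, and in the third case $U$ is the component of $z_0$.

3) For all $\delta_0,\alpha,\beta$ there is $c\in(0,\infty]$ such that, for each component $U$ of $\R^m\setminus K$ and almost every $z_0\in U$ with $f(z_0)<c$, the Backtracking GD sequence has cluster set $\partial U$. If $\delta_0\leq1-\alpha$, one can take $c=\infty$.
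\label{ThmTypical}
\end{theorem}

\begin{example}[A segment of minima]
Let $K$ be a segment. Inversion about a point of $K$ maps $S^m\setminus K$ onto an open star-shaped set, so $S^m\setminus K$ is diffeomorphic to $\R^m$. We obtain a coercive $C^\infty$ function whose critical points are exactly the points of $K$, all of them global minima. {\bf Every} descent sequence which does not land on $K$ accumulates on the whole segment. In particular, Backtracking GD with $\delta_0\leq1$ converges only if it starts at a minimum.
\label{ExSegment}
\end{example}

\begin{example}[Non-compact components]
Let $K$ be a line and $\delta_0\leq1-\alpha$. The critical set of $f$ has just one non-compact component. For almost every $z_0\in\R^m$, the Backtracking GD sequence is unbounded but does not tend to infinity. If $K$ consists of two parallel hyperplanes, then for almost every $z_0$ between them the cluster set is also disconnected. So the compactness assumption in part 3) of \cite[Theorem 2.1]{TN} cannot be dropped, even for random initial points.
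\end{example}

We can also say exactly how far the countability assumption can be relaxed.

\begin{corollary}
Fix $\delta_0,\alpha,\beta$, and let $Z\subset\R^m$ be closed. Consider cost functions with at most countably many critical points outside $Z$. If $Z$ is totally disconnected, then every bounded Backtracking GD sequence for every such $C^1$ function converges. Otherwise, there is such a function, coercive and $C^\infty$, for which Backtracking GD fails to converge from a set of initial points of positive measure.
\label{CorCritical}
\end{corollary}

\subsection{Functions of lower regularity}

For $0<\gamma\leq1$, let $C^{1,\gamma}$ be the class of functions whose gradient is locally H\"older continuous with exponent $\gamma$. For a compact nowhere dense set $E\subset[0,1]$ containing $0$ and $1$, put
\[
T(E)=(E\times[0,1])\cup([0,1]\times E)\subset\R^2.
\]
This is a nowhere dense continuum. We use three kinds of sets $E$.
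\begin{itemize}
\item $E_0=\{0,1/2,1\}$.
\item For $0<d<1$, $E_d$ is the symmetric Cantor set of dimension $d$. Its $k$-th generation consists of $2^k$ intervals of length $\lambda^k$, where $\lambda=2^{-1/d}$.
\item $E_*$ is the Smith--Volterra--Cantor set. Its $k$-th generation is obtained by removing a central open interval of length $4^{-k}$ from each interval of the previous generation.
\end{itemize}

\begin{theorem}
Fix $\delta_0,\alpha,\beta$, and let $m=2$.

1) Let $0\leq d<1$ and $0<\gamma\leq1$. The set $T(E_d)$ is the cluster set of a Backtracking GD sequence for some $C^{1,\gamma}$ function if and only if $\gamma\leq1-d$. It is not such a cluster set for any $C^2$ function.

2) The set $T(E_*)$ is not the cluster set of a descent sequence for any $C^1$ function.
\label{ThmHolder}
\end{theorem}

The case $d=0$ shows that $C^2$ cannot be replaced by $C^{1,1}$ in Theorem \ref{ThmClassification}. The sets $T(E_*)$ and $T(E_d)$, $0<d<1$, are carried to one another by homeomorphisms of the plane of the form $\vartheta\times\vartheta$. Hence the cluster sets for general $C^1$ functions have no topological characterisation. In summary, the family of planar cluster sets shrinks strictly with each gain of regularity along the H\"older scale from $C^1$ to $C^2$, and then stays the same up to $C^\infty$.

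\subsection{Comparison to previous work}

Smooth gradient flows with a trajectory spiralling onto a circle are classical, see \cite{PdM,AMA}. Bolte and Pauwels \cite{BP} showed that GD with exact line search can fail to converge on convex $C^k$ functions. The closest discrete example is due to Besan\c{c}on and Le \cite[Section 5]{BL}. They obtain bounded non-convergent sequences for AdaGrad and for GD on a variant of the Mexican hat. Thus it was already known that discrete iterates can fail to converge. What is new here is the list of all possible cluster sets, its dependence on the regularity, and the failure for all descent sequences at once in Example \ref{ExSegment}. For real analytic functions, a cluster set has at most one point by Absil, Mahony and Andrews \cite{AMA}.

Boundaries of regions with connected complement also appear as limit sets of continuous flows on spheres, in the work of Vinograd \cite{vinograd} in dimension $2$ and of Jim\'enez L\'opez and Soler L\'opez \cite{JS} on non-recurrent orbits in higher dimensions. Our setting differs in two ways. The vector field must be a Euclidean gradient. Moreover, a sequence, unlike a trajectory, can jump across its own cluster set. Such jumps account for condition 2) in Theorem \ref{ThmClassification} and for Theorem \ref{ThmHolder}.

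Several standard ideas are used below. The connectedness argument is that of \cite{AA,TN}. The end of the proof of Lemma \ref{LemJump} is the \L ojasiewicz argument of \cite{AMA}. The use of stable manifolds to discard saddle points follows \cite{LSJR}.

\section{Proofs of the main results}

\subsection{Restrictions on cluster sets}

For a descent sequence, (\ref{D1})--(\ref{D3}) give
\begin{equation}
f(z_n)-f(z_{n+1})\geq\alpha\mu\|\nabla f(z_n)\|\,\|z_{n+1}-z_n\|\geq\frac{\alpha\mu}{A}\|z_{n+1}-z_n\|^2.
\label{EqDescent}
\end{equation}
The first lemma is essentially contained in \cite{TN}.

\begin{lemma}
Let $f$ be $C^1$, and let $\{z_n\}$ be a descent sequence with non-empty cluster set $K$. Then $f(z_n)$ decreases to a number $f_*$, we have $f=f_*$ on $K$, and $\|z_{n+1}-z_n\|\to0$. The set $\widehat K$ is connected, and the sequence is bounded if $K$ is compact. If $K$ has more than one point, then $f(z_n)>f_*$, and hence $z_n\notin K$, for all $n$.
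\label{LemBasic}
\end{lemma}

\begin{proof}
The first assertions follow from (\ref{EqDescent}) and the continuity of $f$. The steps also tend to $0$ in the spherical metric. In a compact metric space, a sequence whose steps tend to $0$ has a connected cluster set \cite{AA}. The cluster set in $S^m$ is $K$ if the sequence is bounded and $K\cup\{\infty\}$ otherwise, and the latter is disconnected when $K$ is compact. Finally, if $f(z_n)=f_*$ for some $n$, then all later steps vanish by (\ref{EqDescent}), and $K$ is a point.
\end{proof}

The next lemma says that, for a $C^2$ function, the sequence eventually stops jumping across $K$ in any bounded region.

\begin{lemma}
Let $f$ be $C^2$, and let $\{z_n\}$ be a descent sequence whose cluster set $K$ has more than one point. Let $J$ be the set of indices $n$ for which $z_n$ and $z_{n+1}$ lie in different components of $\R^m\setminus K$. Then either $J$ is finite or $\|z_n\|\to\infty$ along $J$.
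\label{LemJump}
\end{lemma}

\begin{proof}
Suppose that $z_n\to p$ along an infinite subset $J'$ of $J$. Then $p\in K$, and $z_{n+1}\to p$ along $J'$ as well.

Case 1: $\nabla^2f(p)=0$. Choose a ball about $p$ on which $\|\nabla^2f\|\leq1/(2A)$. For large $n\in J'$, the segment $[z_n,z_{n+1}]$ lies in this ball and contains a point $q\in K$. Since $\nabla f(q)=0$,
\[
\|z_{n+1}-z_n\|\leq A\|\nabla f(z_n)-\nabla f(q)\|\leq\tfrac12\|z_n-q\|\leq\tfrac12\|z_{n+1}-z_n\|.
\]
This is impossible, because $z_n\neq z_{n+1}$.

Case 2: $\nabla^2f(p)\neq0$. Choose orthogonal coordinates $(x,y)\in\R^{m-1}\times\R$ with $\kappa:=|\partial_y^2f(p)|>0$. By the implicit function theorem, $p$ has a neighbourhood $W$, the product of an open ball and an open interval, such that $\kappa/2\leq|\partial_y^2f|\leq2\kappa$ on $W$ and
\[
M=\{z\in W:\ \partial_yf(z)=0\}
\]
is the graph $y=\psi(x)$ of a $C^1$ function on that ball. We have $K\cap W\subset M$.

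The two sides of $M$ in $W$ are connected, and the closure of each contains $M$. If some point of $M$ were not in $K$, then $W\setminus K$ would be connected. This is impossible, since $z_n,z_{n+1}\in W\setminus K$ for large $n\in J'$. Hence $M\subset K$, and so $f=f_*$ on $M$. Taylor's formula in $y$ now gives, on $W$,
\[
|f-f_*|\leq\kappa|y-\psi(x)|^2,\qquad\|\nabla f\|\geq\frac\kappa2|y-\psi(x)|\geq\frac{\sqrt\kappa}{2}\sqrt{|f-f_*|}.
\]
Put $a_n=\sqrt{f(z_n)-f_*}>0$. Whenever $z_n\in W$, (\ref{EqDescent}) yields
\[
a_n-a_{n+1}\geq\frac{f(z_n)-f(z_{n+1})}{2a_n}\geq\frac{\alpha\mu\sqrt\kappa}{4}\|z_{n+1}-z_n\|.
\]
Choose $N$ with $\|z_N-p\|+4a_N/(\alpha\mu\sqrt\kappa)<\dist(p,\partial W)$. By induction, $z_n\in W$ for all $n\geq N$, and the steps have a finite sum. So the sequence converges, contrary to the assumption on $K$.
\end{proof}

\subsection{Walls with one gate}

In this subsection $K\subsetneq\R^m$ is non-empty and closed, $\widehat K$ is connected, and $\Omega=\R^m\setminus K$. For a component $U$ of $\Omega$, let $U'$ be the component of $S^m\setminus\widehat K$ containing it. Thus $U'$ is $U$ or $U\cup\{\infty\}$. The set $S^m\setminus U'$ is connected, because it is the union of $\widehat K$ and of connected sets whose closures meet $\widehat K$.

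The plan is to put infinitely many walls between the initial point and $K$. A descent sequence will be able to cross each wall only through a small gate, whose position we choose.

\begin{lemma}
There is a $C^\infty$ function $\rho:\Omega\to(0,\infty)$ with the following properties.

i) Its critical points are as described in part 1) of Theorem \ref{ThmTypical}.

ii) For each $a>0$, the set $\{\rho\geq a\}$ is closed in $\R^m$. It is compact if $K$ is unbounded.

iii) If $K$ is compact, then $\rho(x)\to\infty$ as $\|x\|\to\infty$, and $\nabla\rho$ and $\nabla^2\rho$ are bounded near infinity.

In particular, $\{a\leq\rho\leq b\}$ is compact whenever $0<a\leq b<\infty$.
\label{LemRho}
\end{lemma}

\begin{proof}
Every connected non-compact Riemannian manifold carries a smooth strictly subharmonic exhaustion function \cite{GW}. Apply this to the components $U_1',U_2',\ldots$ of $S^m\setminus\widehat K$, with the round metric. Morse functions are dense in the strong $C^2$ topology, and a small perturbation in this topology is still a strictly subharmonic exhaustion. We obtain proper Morse functions $u_i$ on $U_i'$ which are bounded below and have no local maximum.

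If $\infty\notin U_i'$, add a constant so that $u_i\geq i$. If $\infty\in U_i'$, make the global minimum point unique by a small perturbation, move it to $\infty$ by a diffeomorphism of $U_i'$, and normalise $u_i(\infty)=0$. If $K$ is compact and $S^m\setminus K$ is diffeomorphic to $\R^m$, simply take $u_1=\|\Psi\|^2$, where $\Psi$ is a diffeomorphism onto $\R^m$ with $\Psi(\infty)=0$.

Put $\rho=u_i^{-1/2}$ on $U_i$. Then i) and ii) hold. At a non-degenerate zero minimum at $\infty$, the chart $x\mapsto x/\|x\|^2$ shows that $u_i\asymp\|x\|^{-2}$, $\nabla u_i=O(\|x\|^{-3})$ and $\nabla^2u_i=O(\|x\|^{-4})$. This gives iii).
\end{proof}

\begin{lemma}
Let $U$ be a component of $\Omega$, let $Q\subset U$ be a continuum, and let $t$ be a regular value of $\rho$ with $0<t<\min_Q\rho$. Some component $\Sigma$ of $U\cap\{\rho=t\}$ bounds an open set $V\subset S^m$ such that $Q\subset V$, $\overline V\subset U'$, and $\nabla\rho$ points into $V$ along $\Sigma$. Every ball which meets both $Q$ and $K$ meets $\Sigma$.
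\label{LemWall}
\end{lemma}

\begin{proof}
The set $U\cap\{\rho=t\}$ is a compact smooth hypersurface. Take a path transversal to it which starts in $Q$, ends on $K$, and lies in $U$ except for its endpoint. Along this path $\rho$ starts above $t$ and tends to $0$. Hence some component $\Sigma$ is crossed more often with $\rho$ decreasing than with $\rho$ increasing.

By the Jordan--Brouwer theorem, $\Sigma$ has two sides in $S^m$. Let $V$ be the side into which $\nabla\rho$ points. The path leaves $V$ more often than it enters, so it starts in $V$ and ends on the other side. The sets $Q$ and $S^m\setminus U'$ are connected and do not meet $\Sigma$. So the first lies in $V$ and the second lies on the other side, and all the assertions follow.
\end{proof}

The key step is to reverse the gradient along almost all of a wall without creating any critical point.

\begin{lemma}
Let $\Sigma\subset\R^m$ be a compact connected smooth hypersurface. Let $N\cong\Sigma\times[-1,1]$ be a collar with coordinates $(s,\tau)$, where $\Sigma=\{\tau=0\}$, and put $\nu=-\nabla\tau/\|\nabla\tau\|$. Let $B$ be an open ball meeting $\Sigma$, and let $\theta>0$. There is a smooth function $G:N\to[-1,1]$ without critical points, equal to $\tau$ near $\partial N$, such that
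\[
\left\|\frac{\nabla G}{\|\nabla G\|}-\nu\right\|<\theta\quad\text{on }\Sigma\setminus B.
\]
\label{LemGate}
\end{lemma}

\begin{proof}
Take a Morse function on $\Sigma$. Since $\Sigma$ is connected, a diffeomorphism of $\Sigma$ moves its finitely many critical points into $B$. Call the resulting function $h$. Choose a smooth $b:\Sigma\to[0,1]$ which vanishes near the critical points of $h$ and equals $1$ on $\Sigma\setminus B$.

Choose smooth functions $\chi,\psi$ on $\R$, with compact support in $(-1,1)$, such that $\chi=1$ on $[-1/2,1/2]$, $\psi(0)=0$ and $\psi'(0)=1$. Rescale $h$ so that $|h|\leq1/4$ and $|\chi'(\tau)h(s)|<1$ everywhere. For small $\epsilon>0$, put
\[
G(s,\tau)=\tau+\chi(\tau)h(s)-\epsilon\,b(s)\,\psi(\tau/\epsilon^2).
\]
The function $\tau+\chi(\tau)h(s)$ increases from $-1$ to $1$. The last term of $G$ is $O(\epsilon)$ and vanishes for $|\tau|\geq\epsilon^2$. So $|G|\leq1$, and $G=\tau$ near $\partial N$.

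If $s\notin\operatorname{supp}b$ or $|\tau|\geq\epsilon^2$, then $\partial_\tau G=1+\chi'h>0$. At all other points, the differential of $G$ in $s$ is $dh-\epsilon\psi(\tau/\epsilon^2)\,db$. This is non-zero for small $\epsilon$, because $dh$ does not vanish on the compact set $\operatorname{supp}b$. Thus $G$ has no critical point.

Finally, on $\Sigma\setminus B$ we have $\nabla G=(1-1/\epsilon)\nabla\tau+\nabla h$, where $h$ is regarded as a function on $N$. Its direction tends to $\nu$ uniformly as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTypical}]
{\it Step 1: the walls.} Fix a component $U$ of $\Omega$. Choose points $p_j\in\partial U$, $j\geq1$, such that every point of $\partial U$ is a cluster point of $\{p_j\}$, and put $B_j=B(p_j,1/j)$. Choose continua $Q_j\subset U$ meeting $B_j$, such that each point of $U$ lies in $Q_j$ for all large $j$. Choose regular values $t_j>0$ of $\rho$ with $t_j<\min_{Q_j}\rho$ and $t_{j+1}<t_j/4$. Lemma \ref{LemWall} gives hypersurfaces $\Sigma_j=\partial V_j$ which meet $B_j$.

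Take collars $N_j\subset U\cap\{t_j/2<\rho<2t_j\}$ of $\Sigma_j$ on which $\rho=t_j+\eta_j\tau$ with $\eta_j>0$. They are disjoint and locally finite in $U$. The outward unit normal of $V_j$ is $\nu=-\nabla\tau/\|\nabla\tau\|$. On $N_j$, replace $\rho$ by $t_j+\eta_jG_j$, where $G_j$ is given by Lemma \ref{LemGate} for $B=B_j$ and $\theta=1/j$.

Do this in every component $U$, and call the new function $\tilde\rho$. It has the same critical points as $\rho$, and agrees with $\rho$ near them. Also $\rho/4\leq\tilde\rho\leq4\rho$, and if $K$ is compact then all the collars lie in a bounded set. So $\tilde\rho$ has all the properties in Lemma \ref{LemRho}. By compactness, for each wall there is $\ell_j\in(0,1/j)$ such that
\begin{equation}
\left\|\frac{\nabla\tilde\rho(z)}{\|\nabla\tilde\rho(z)\|}-\nu(x)\right\|<\frac1j\quad\text{if }x\in\Sigma_j\setminus B_j\text{ and }\|z-x\|\leq\ell_j.
\label{EqGate}
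\end{equation}

{\it Step 2: flattening.} Let $\ell(x)$ be the infimum of the following numbers: $1/2$; $\dist(x,K)$; the numbers $\ell_j+\dist(x,\Sigma_j)$ for all walls in all components; and, only when $K$ is unbounded, $1/(1+\|x\|)$. The function $\ell$ is $1$-Lipschitz, and it is positive on $\Omega$ by local finiteness. If $K$ is compact, then $\ell=1/2$ near infinity. Hence $\ell$ has a positive lower bound on each set $\{\tilde\rho\geq a\}$, $a>0$.

For $k\geq1$, let $\varphi_k$ be a smooth function on $\R$ which vanishes on $(-\infty,2^{-k}]$, has positive derivative on $(2^{-k},\infty)$, and is affine on $[1,\infty)$. The function $F_k=\varphi_k\circ\tilde\rho$, extended by $0$ on $K$, is smooth on $\R^m$ and has bounded first and second derivatives. Choose $c_k>0$ so small that
\[
c_k\|\nabla F_k\|\leq2^{-k}\ell^2,\qquad c_k\|\nabla^2F_k\|\leq2^{-k}\ell,
\]
and that the $C^k$ norms of $c_kF_k$ on $B(0,k)$ and of $c_k\varphi_k$ on $[0,k]$ are at most $2^{-k}$. Then $f=\sum c_kF_k$ is $C^\infty$, and
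\begin{equation}
\|\nabla f\|\leq\ell^2,\qquad\|\nabla^2f\|\leq\ell.
\label{EqFlat}
\end{equation}

On $\Omega$ we have $f=\varphi\circ\tilde\rho$, where $\varphi=\sum c_k\varphi_k$ is an increasing diffeomorphism of $(0,\infty)$. Therefore $f^{-1}(0)=K$, the function $f$ is coercive if $K$ is compact, and part 1) holds. The sets $\{a\leq f\leq b\}$ with $a>0$ are compact, and (\ref{EqGate}) holds with $f$ in place of $\tilde\rho$.

For $\eta>0$, the closed set $\{\ell\geq\eta\}$ misses $K$, and either it is compact or $f$ is coercive. So $f$ has a positive lower bound on it. In other words,
\begin{equation}
\sup\{\ell(x):\ f(x)<c\}\to0\quad\text{as }c\to0^+.
\label{EqSmall}
\end{equation}

{\it Step 3: proof of part 2).} Let $\{z_n\}$ be a descent sequence. If $z_n\in\Omega$ and $A\ell(z_n)\leq1/2$, then (\ref{D1}) and (\ref{EqFlat}) give
\begin{equation}
\|z_{n+1}-z_n\|\leq\ell(z_n)/2<\dist(z_n,K),
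\label{EqShort}
\end{equation}
so $z_{n+1}$ lies in the same component of $\Omega$ as $z_n$. When $A\leq1$ this applies at every step, and the sequence stays in the component of $z_0$.

If $\lim f(z_n)>0$, the sequence stays in a compact subset of $\Omega$, which contains finitely many critical points. By Lemma \ref{LemBasic}, it converges to one of them.

It remains to treat the case where $f(z_n)\to0$ and $z_n\notin K$ for all $n$. By (\ref{EqSmall}), after discarding finitely many terms we may assume that (\ref{EqShort}) always holds. Then all $z_n$ lie in one component $U$, and the cluster set is contained in $K\cap\overline U=\partial U$.

Let $j>1/\mu$ be so large that $z_0\in Q_j\subset V_j$. Since $\overline{V_j}$ is a compact subset of $U'$, the function $f$ has a positive lower bound on $V_j\cap\R^m$. So there is $n=n_j$ with $z_n\in V_j$ and $z_{n+1}\notin V_j$. Let $x$ be the first point of the segment $[z_n,z_{n+1}]$ on $\Sigma_j$. The segment reaches $x$ from inside $V_j$, hence
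\[
\langle z_{n+1}-z_n,\nu(x)\rangle\geq0.
\]
By (\ref{EqShort}) and the definition of $\ell$, we have $2\|z_n-x\|\leq\ell(z_n)\leq\ell_j+\|z_n-x\|$. Thus $\|z_n-x\|\leq\ell_j$. If $x\notin B_j$, then (\ref{D2}) and (\ref{EqGate}) give
\[
\langle z_{n+1}-z_n,\nu(x)\rangle\leq(-\mu+1/j)\|z_{n+1}-z_n\|<0,
\]
a contradiction. Therefore $x\in B_j$, and $\|z_{n_j}-p_j\|\leq2/j$. Since $p_j\in K$ and no $z_n$ lies in $K$, we have $n_j\to\infty$. So every point of $\partial U$ is a cluster point of $\{z_n\}$.

{\it Step 4: proof of part 3).} By (\ref{EqSmall}), choose $c$ such that $\delta_0\ell\leq(1-\alpha)/2$ on $\{f<c\}$. Since $\ell\leq1/2$, we can take $c=\infty$ if $\delta_0\leq1-\alpha$. Put $W=U\cap\{f<c\}$ and $\Phi(z)=z-\delta_0\nabla f(z)$.

For $z\in W$, the segment $[z,\Phi(z)]$ has length at most $\ell(z)/2$. So it lies in $U$, and $\|\nabla^2f\|\leq3\ell(z)/2$ on it. By Taylor's formula,
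\[
f(\Phi(z))\leq f(z)-\delta_0\left(1-\tfrac34\delta_0\ell(z)\right)\|\nabla f(z)\|^2\leq f(z)-\alpha\delta_0\|\nabla f(z)\|^2.
\]
Thus $\Phi(W)\subset W$, and on $W$ Backtracking GD is the iteration of $\Phi$.

Since $\delta_0\|\nabla^2f\|\leq1/2$ on $W$, the map $\Phi$ is a local diffeomorphism there. Each of the countably many critical points in $W$ is a hyperbolic fixed point with an expanding direction. By the stable manifold theorem, its local stable set is a null set. Preimages of null sets under a local diffeomorphism are null. Hence almost no $z_0\in W$ gives a sequence converging to a critical point outside $K$. The other sequences stay in $U$, and have cluster set $\partial U$ by Step 3.
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem \ref{ThmClassification}]
Clearly b) implies a).

Assume a). If $K$ is a point, condition 1) holds with $U=\R^m\setminus K$. Otherwise we apply Lemmas \ref{LemBasic} and \ref{LemJump}; in particular $\widehat K$ is connected. If $J$ is finite, a tail of the sequence lies in one component $U$ of $\R^m\setminus K$, and then $K=\partial U$. This gives 1) if $K$ is compact. If $K$ is unbounded, then so is $U$, and 2) holds. If $J$ is infinite, then the sequence is unbounded, and so $K$ is unbounded. The points at which the sequence enters a new component tend to infinity. Hence, for each $R$, all but finitely many $z_n$ lie in components not contained in $B(0,R)$. This gives 2). So a) implies c).

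Assume condition 1). Then $U$ is open and closed in $\R^m\setminus K$, so it is a component, and b) follows from part 3) of Theorem \ref{ThmTypical}.

Finally, assume condition 2). Then $K$ is nowhere dense. We build the sequence from finite excursions near $K$, joined to one another far from the origin.

Choose $p_j\in K$ such that every point of $K$ is a cluster point of $\{p_j\}$, and put $B_j=B(p_j,1/j)$ and $X_j=\{\|x\|>j\}$. By 2), there is a continuum $Q_j\subset\R^m\setminus K$ meeting both $B_j$ and $X_j$. Apply Lemma \ref{LemWall} with regular values satisfying $t_{j+1}<t_j/4$. The hypersurface $\Sigma_j$ meets $B_j$. Since $\infty\in\widehat K$, the set $V_j$ is bounded, so $\Sigma_j$ also meets $X_j$. As $\Sigma_j$ is connected, it contains a smooth embedded arc $\Gamma_j$ which meets $B_j$ and has both ends in $X_j$.

The open sets $O_j=\{t_j/2<\rho<2t_j\}$ are disjoint. Using a tubular neighbourhood, choose a smooth function $H_j$ with compact support in $O_j$, positive on $\Gamma_j$, whose gradient along $\Gamma_j$ is a unit tangent vector. Then $\Gamma_j$ is a trajectory of $-\nabla H_j$. For small $\epsilon_j>0$, Backtracking GD for $\epsilon_jH_j$ always accepts $\delta_0$, so it is Euler's method for this flow with time step $\delta_0\epsilon_j$. By the convergence of Euler's method, it produces a finite string of distinct points of $O_j$ which starts in $X_j$, visits $B_j$, and ends at a point of $X_j$ where $\epsilon_jH_j$ has a value $v_j>0$. Choose the $\epsilon_j$ successively so that also
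\[
\|\epsilon_jH_j\|_{C^j}\leq2^{-j},\qquad\max\epsilon_{j+1}H_{j+1}<v_j/2.
\]
Then $f_0=\sum\epsilon_jH_j$ is $C^\infty$.

The set $X_j$ is connected. Subdividing a polygonal path in it finely, join the last point of string $j$ to the first point of string $j+1$ by a finite chain in $X_j$ whose squared steps have sum less than $\delta_0v_j/2$. Perturb the intermediate points so that they are distinct and avoid $K$, all the strings and the earlier chains. Together, the strings and chains form a sequence $\{z_n\}$ of distinct points. The chains tend to infinity and $\rho\to0$ along the strings, so the cluster set is contained in $K$. It equals $K$ because string $j$ visits $B_j$.

At each point $z_n$ of chain $j$ except the last, prescribe the gradient $(z_n-z_{n+1})/\delta_0$. Prescribe values at these points which start from $v_j$ and decrease by $\|z_{n+1}-z_n\|^2/\delta_0$ at each step. The last step of the chain decreases the value by at least this amount too, since it ends below $v_j/2$. The points with prescribed data form a closed discrete set, and each is isolated in $K\cup\{z_n:n\geq0\}$. So we can add to $f_0$ a locally finite sum of smooth bump functions which realises these data and changes nothing near the other $z_n$.

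For the resulting $C^\infty$ function $f$, we have $z_{n+1}=z_n-\delta_0\nabla f(z_n)$, and (\ref{EqArmijo}) holds with $\sigma=\delta_0$, for all $n$. This proves b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorCritical}]
The cluster set $K$ of a bounded non-convergent Backtracking GD sequence is a continuum with more than one point. It is therefore perfect, so its non-empty relatively open subsets are uncountable. Since $K\setminus Z$ is relatively open and at most countable, $K\subset Z$. So $Z$ is not totally disconnected.

Conversely, a closed subset of $\R^m$ which is not totally disconnected contains a continuum $K$ with more than one point. The boundary of the unbounded component of $\R^m\setminus K$ then has more than one point. Now apply Theorem \ref{ThmTypical} to $K$.
\end{proof}

\subsection{H\"older gradients}

We use the following form of Whitney's extension theorem \cite[Chapter VI]{stein}. Let $S\subset\R^m$ be compact and $0<\gamma\leq1$. Suppose that $f:S\to\R$ and $g:S\to\R^m$ satisfy, for all $x,y\in S$,
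\begin{equation}
\begin{split}
|f(x)-f(y)-\langle g(y),x-y\rangle|&\leq C\|x-y\|^{1+\gamma},\\
\|g(x)-g(y)\|&\leq C\|x-y\|^\gamma.
\end{split}
\label{EqWhitney}
\end{equation}
Then $f$ extends to a $C^{1,\gamma}$ function on $\R^m$ with $\nabla f=g$ on $S$.

\begin{proof}[Proof of Theorem \ref{ThmHolder}]
The boundary of each component of $\R^2\setminus T(E_d)$ is the perimeter of a rectangle, which is not all of $T(E_d)$. So the assertion about $C^2$ functions follows from Theorem \ref{ThmClassification}. In the rest of the proof we write
\[
e_n=\sum_{i\geq n}\|z_{i+1}-z_i\|^2.
\]

{\it Step 1: non-existence.} We treat two cases together. In the first, $E=E_d$ with $d>0$, and $f\in C^{1,\gamma}$ with $\gamma>1-d$. In the second, $E=E_*$, $f\in C^1$, and we put $\gamma=0$. Suppose that $K=T(E)$ is the cluster set of a descent sequence.

Put $r(x,y)=\min\{x,1-x,y,1-y\}$ and $r_n=r(z_n)$. The function $r$ is $1$-Lipschitz. Since $E$ is symmetric about $1/2$, we have $\dist(z,K)\leq\dist(r(z),E)$ in the unit square. Outside the square, $\dist(z,K)\leq\sqrt2\,|r(z)|=\sqrt2\,\dist(r(z),E)$. By Lemma \ref{LemBasic}, the sequence is bounded and $f=f_*$ on $K$. Also $\nabla f=0$ on $K$. So (\ref{EqDescent}) and Taylor's formula give a constant $C_0$ with
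\begin{equation}
0<e_n\leq\frac{A}{\alpha\mu}(f(z_n)-f_*)\leq C_0\dist(r_n,E)^{1+\gamma}.
\label{EqEnergy}
\end{equation}

Let $L_k$ be the length of the intervals of generation $k$. Every point of these intervals is within distance $s_k$ of $E$, where
\[
s_k=L_k=\lambda^k\ \text{ for }E_d,\qquad s_k=4^{-k},\ L_k\geq2^{-k-1}\ \text{ for }E_*.
\]
Let $F:\R\to[0,1]$ be the Cantor function of $E$. It is continuous and non-decreasing, increases by $2^{-k}$ across each interval of generation $k$, and is locally constant outside these intervals.

Let $I_k$ be the set of $n$ with $C_0s_k^{1+\gamma}<e_n\leq C_0s_{k-1}^{1+\gamma}$. Since $e_n$ decreases to $0$, each $I_k$ is a finite block of consecutive integers, possibly empty, and every large $n$ belongs to some $I_k$. For $n\in I_k$, (\ref{EqEnergy}) shows that $r_n$ lies in no interval of generation $k$.

Suppose that $q_n$ whole intervals of generation $k$ lie between $r_n$ and $r_{n+1}$. Then $q_nL_k\leq\|z_{n+1}-z_n\|$, so $q_n\leq q_n^2\leq\|z_{n+1}-z_n\|^2/L_k^2$. Only for the last index $n$ of $I_k$ can $r_{n+1}$ lie in an interval of generation $k$. Therefore
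\[
\sum_{n\in I_k}|F(r_{n+1})-F(r_n)|\leq2^{-k}\left(1+C_0s_{k-1}^{1+\gamma}L_k^{-2}\right).
\]
The right side is $2^{-k}+O(\lambda^{k(d+\gamma-1)})$ in the first case and $O(2^{-k})$ in the second. It is summable in $k$, so $F(r_n)$ converges. Hence $F\circ r$ is constant on $K$. But $F\circ r$ equals $0$ at $(0,0)$ and $1/2$ at $(a,a)$, where $a=\max(E\cap[0,1/2])$. This is a contradiction.

{\it Step 2: a sequence for $\gamma=1-d$.} It suffices to prove existence for this exponent. Let $K=T(E_d)$. From now on, $C$ denotes constants depending only on $d$.

If $d>0$, put $w_k=(1-2\lambda)\lambda^k/3$ for $k\geq1$, and consider the gaps between consecutive intervals of generation $k$. If $d=0$, put $w_k=2^{-k}/6$, and consider the two gaps of $E_0$. Shorten each gap by $w_k$ at both ends, and call the resulting closed intervals the $k$-bridges. There are at most $Cw_k^{-d}$ of them, each of length at least $w_k$. Consecutive ones are at a distance between $2w_k$ and $Cw_k$. Every point of $E_d$ is within $Cw_k$ of an endpoint of a $k$-bridge. So we can choose such endpoints $y_k$ in such a way that every point of $E_d$ is a cluster point of both $\{y_{2k}\}$ and $\{y_{2k+1}\}$.

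For even $k$, stage $k$ consists of the following oriented segments, in this order:
\begin{itemize}
\item the segment from $(-w_k,0)$ to $(-w_k,y_k)$;
\item the segments $I\times\{y_k\}$, where $I$ runs over the $k$-bridges, from left to right;
\item the segment from $(1+w_k,y_k)$ to $(1+w_k,0)$;
\item the segment from $(1,-w_k)$ to $(0,-w_k)$.
\end{itemize}
For odd $k$, use the mirror images of these segments in the diagonal $x=y$.

Each segment of stage $k$ has length between $w_k$ and $1$, and ends within $Cw_k$ of the start of the next segment. All its points are at distance exactly $w_k$ from $K$. Two segments of stage $k$ are at least $w_k$ apart. Since $w_{k+1}\leq w_k/2$, a segment of stage $k$ is therefore at distance at least $w_k/2$ from $K$ and from all later segments.

Subdivide each segment of stage $k$ as follows, writing $w=w_k$. Choose $N\geq1$ with $2^{-N}\leq w$. The last $N$ steps have lengths $2^{-N}w,\ldots,w/4,w/2$. The remaining initial part has length at least $2^{-N}w$, and we cut it into equal steps of length between $2^{-N-1}w$ and $2^{-N}w$. The squares of all these steps have sum at most $2w^2$.

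Let $\{z_n\}$ list all the subdivision points, including endpoints, in order. It jumps from the end of each segment to the start of the next. For $z_n$ in stage $k$,
\begin{equation}
\|z_{n+1}-z_n\|\leq Cw_k,\qquad e_n\leq C\sum_{i\geq k}w_i^{2-d}\leq Cw_k^{1+\gamma}.
\label{EqStage}
\end{equation}
Moreover, if $z_{n-1}$ and $z_n$ lie on the same segment, then
\begin{equation}
\|z_{n+1}-z_n\|\leq C\|z_n-z_{n-1}\|.
\label{EqRatio}
\end{equation}
The steps and the distances to $K$ tend to $0$. By the choice of the $y_k$, the cluster set of $\{z_n\}$ is $K$.

{\it Step 3: the function.} On the compact set $S=K\cup\{z_n:n\geq0\}$, put $f=0$ and $g=0$ on $K$, and
\[
f(z_n)=e_n,\qquad g(z_n)=z_n-z_{n+1}.
\]
We check (\ref{EqWhitney}). There is nothing to check for two points of $K$.

Suppose that one point is in stage $k$, and the other is in $K$ or on a later segment. Their distance is at least $w_k/2$. By (\ref{EqStage}), at both points $|f|\leq Cw_k^{1+\gamma}$ and $\|g\|\leq Cw_k^\gamma$. So (\ref{EqWhitney}) holds, with the points in either order.

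Suppose that $z_i$ and $z_j$, with $i<j$, lie on the same segment, at distance $D\leq1$. The steps between them have sum $D$, so $0\leq e_i-e_j\leq D^2$ and $\|g(z_i)\|\leq D$. By (\ref{EqRatio}), $\|g(z_j)\|\leq CD$. So (\ref{EqWhitney}) holds again.

Extend $f$ by Whitney's theorem, and use $f/\delta_0$ as the cost function. The first trial point from $z_n$ is then $z_{n+1}$. The cost decreases by $\|z_{n+1}-z_n\|^2/\delta_0$, which is $\delta_0$ times the squared norm of its gradient at $z_n$. So (\ref{EqArmijo}) holds, and $\{z_n\}$ is a Backtracking GD sequence.
\end{proof}

\section{Conclusions}

For cost functions of class $C^r$ with $2\leq r\leq\infty$, Theorem \ref{ThmClassification} lists all the non-empty cluster sets of Backtracking GD. The compact ones are exactly the continua which bound a connected open set. Theorem \ref{ThmTypical} shows that smoothness, coercivity, the absence of bad local minima and a random initial point do not together imply convergence. Theorem \ref{ThmHolder} shows that below $C^2$, in the plane, the possible cluster sets depend on metric properties. We leave the following questions open.

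{\bf Question 1.} The argument for (\ref{EqEnergy}) shows that a compact cluster set $K$ with more than one point, for a $C^{1,\gamma}$ function, is the cluster set of a sequence in $\R^m\setminus K$ satisfying
\[
\sum_{i\geq n}\|z_{i+1}-z_i\|^2\leq C\dist(z_n,K)^{1+\gamma}.
\]
Is the existence of such a sequence also sufficient?

{\bf Question 2.} For which $\gamma$ is the standard Sierpi\'nski carpet a cluster set for a $C^{1,\gamma}$ function on the plane?

{\bf Question 3.} Our proofs use the bound (\ref{D1}) on the steps. What are the cluster sets when the learning rates are unbounded, for example under exact line search?

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{armijo} L. Armijo, \emph{Minimization of functions having Lipschitz continuous first partial derivatives}, Pacific J. Math. 16 (1966), 1--3.

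\bibitem{AA} M. D. A\v{s}i\'c and D. D. Adamovi\'c, \emph{Limit points of sequences in metric spaces}, Amer. Math. Monthly 77 (1970), 613--616.

\bibitem{bertsekas} D. P. Bertsekas, \emph{Nonlinear programming}, 2nd edition, Athena Scientific, 1999.

\bibitem{BL} M. Besan\c{c}on and T. Q. Le, \emph{On the iterate convergence of AdaGrad for generalized smooth convex optimization}, arXiv:2608.00482.

\bibitem{BP} J. Bolte and E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, arXiv:2001.07999.

\bibitem{GW} R. E. Greene and H. Wu, \emph{Embedding of open Riemannian manifolds by harmonic functions}, Ann. Inst. Fourier 25 (1975), 215--235.

\bibitem{JS} V. Jim\'enez L\'opez and G. Soler L\'opez, \emph{A characterization of $\omega$-limit sets of non-recurrent flows in $S^n$}, Internat. J. Bifur. Chaos 13 (2003).

\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, \emph{Gradient descent converges to minimizers}, arXiv:1602.04915.

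\bibitem{PdM} J. Palis and W. de Melo, \emph{Geometric theory of dynamical systems}, Springer, 1982.

\bibitem{stein} E. M. Stein, \emph{Singular integrals and differentiability properties of functions}, Princeton University Press, 1970.

\bibitem{TN} T. T. Truong and T. H. Nguyen, \emph{Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning}, arXiv:1808.05160.

\bibitem{vinograd} R. E. Vinograd, \emph{On the limiting behavior of an unbounded integral curve} (in Russian), Moskov. Gos. Univ. U\v{c}. Zap. 155, Mat. 5 (1952).

\end{thebibliography}

\end{document}
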